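# Exponential Convergence Rates of Large-Margin Classification in Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear classification of data that are separated with a margin in a Banach space. The spaces that admit distribution-free error bounds are known, and so are the spaces that admit online mistake bounds. For a fixed distribution, however, the expected classification error can decrease exponentially, and neither theory says in which spaces this is always achievable. In this paper, we show that it is achievable exactly in the Asplund spaces, that is, the spaces whose separable subspaces have separable duals. In every other space, no learner guarantees a rate faster than $1/n$. For separable spaces, we determine the optimal rate in all cases. We also show that the maximum-margin classifier converges exponentially for all such distributions if and only if the dual norm has the weak* Kadec–Klee property. Moreover, whenever an exponential rate is possible, a one-pass stochastic gradient method attains it under an equivalent norm, with no tuning parameter. Under label noise, we show that exponential convergence persists for suitably regularized well-specified models, but that it cannot be made adaptive in any infinite-dimensional space.

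## 1 Introduction

Many classification methods search for a linear functional that separates the two classes with a large margin. They differ in the norm that measures the margin: kernel methods use a Hilbert norm, boosting and sparse methods use the $\ell_1$-norm of the weights, and low-rank methods use the trace norm. Classification in a Banach space covers all of these (Der and Lee, 2007), and a basic question is how the geometry of the space determines the speed of learning.

This question is well understood for worst-case guarantees. Distribution-free bounds hold at every margin exactly when the space has nontrivial type (Gurvits, 2001; Mendelson and Schechtman, 2004; see also Ashlagi et al., 2026). Uniform online guarantees hold exactly when it is superreflexive, and mirror descent then attains them (Pisier, 1975; Srebro et al., 2011). Distribution-free error bounds cannot decrease faster than $1/n$ in the sample size $n$. This is, for instance, the order of the sharp bound for the support vector machine (Hanneke and Kontorovich, 2026).

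For a fixed distribution, the error may decrease much faster. Exponential rates under low-noise conditions were proved for kernel and plug-in methods (Koltchinskii and Beznosova, 2005; Audibert and Tsybakov, 2007; Cabannes and Vigogna, 2023) and for stochastic gradient descent (Pillaud-Vivien et al., 2018; Nitanda and Suzuki, 2019). The analyses of the kernel methods rely on the Hilbert norm and on a regularization parameter adapted to the distribution.

In a general setting, Bousquet et al. (2021) showed that the optimal rate for a fixed realizable distribution is exponential, $1/n$, or arbitrarily slow, according to which infinite trees the class shatters. Kalavasis et al. (2022) extended this to partial concept classes, which model a known margin. These results do not identify the Banach spaces in each case. Their learners are built from strategies for infinite games, so they also leave open whether convex methods attain the exponential rate.

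**Our contribution.** We answer both questions. Exponential convergence for all large-margin distributions is achievable if and only if the space is Asplund (Theorems 1 and 6). This includes all reflexive spaces, as well as spaces such as $c_0$ that have no distribution-free or online guarantee at all.

For separable spaces, we characterize the norms whose maximum-margin classifier converges exponentially (Theorem 2). We show that stochastic dual averaging attains the exponential rate whenever any learner does (Theorems 3 and 4). We also separate the two slower cases, and show that their boundary is not the presence of a copy of $\ell_1$. Finally, we prove that under label noise no method converges exponentially without distribution-dependent tuning, even in a Hilbert space (Theorem 5).

**Technical difficulties.** Our analysis of the stochastic method uses the reduction of Pillaud-Vivien et al. (2018), in the form given by Nitanda and Suzuki (2019). The regularized minimizer converges in norm, so a ball around it consists of Bayes classifiers, and it suffices to concentrate the iterate in this ball. The latter paper obtains the concentration from the contraction of the updates and the martingale inequality of Pinelis (1994). Neither tool is available here, because an Asplund space need not have a uniformly convex or uniformly smooth equivalent norm.

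We replace them by compactness. With exponentially high probability, the averaged stochastic gradients stay near one compact set determined by the distribution. Near this set, continuity of the duality map is enough to make the regret small.

## 2 Problem Setting

Let $E$ be a real Banach space with dual $E^*$, and let $B$ and $B^*$ be their closed unit balls. Except in Theorem 6, $E$ is separable. Thus $B^*$ is compact and metrizable in the weak* topology.

Let $\rho$ be a Borel probability measure on $E\times\{-1,1\}$ with bounded support. For $(X,Y)\sim\rho$ we write $Z=YX$, and we denote by $R>0$ a bound on $\|X\|$. The classification error of a classifier $h$ is
$$\mathcal R(h)=\mathbb P[h(X)\ne Y],$$
and $\mathcal R_*$ is its minimum over measurable classifiers. We identify $w\in E^*$ with the classifier $\operatorname{sgn}w(\cdot)$.

We consider two families of such distributions.

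- $\mathcal P(E)$ consists of those with $w(Z)\ge\gamma$ almost surely for some $w\in B^*$ and $\gamma>0$. Here $\mathcal R_*=0$.
- $\mathcal Q(E)\supset\mathcal P(E)$ consists of those with $\mathcal R(w)=\mathcal R_*$ and $|w(X)|\ge\gamma$ almost surely for some $w\in B^*$ and $\gamma>0$.

Neither family changes when the norm is replaced by an equivalent one.

A *learner* is a measurable, possibly randomized rule that maps $n$ independent examples to a classifier $h_n$. It is told neither $\gamma$ nor $R$, and $h_n$ need not be linear. We say that a sequence of events holds *with exponentially high probability* if the $n$-th event fails with probability at most $Ce^{-cn}$. The constants $C,c>0$ may depend on $\rho$ and on other fixed parameters, but not on $n$. Finite intersections preserve this property.

## 3 Maximum-Margin Classifier and Stochastic Dual Averaging in Banach Spaces

A *maximum-margin solution* for a sample is a minimizer of
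$$\min\{\|w\|:\ w\in E^*,\ w(Z_i)\ge1\text{ for }i=1,\dots,n\}.$$
For $\rho\in\mathcal P(E)$, it exists almost surely by weak* compactness.

We next describe the stochastic method. For a convex loss $\phi$ with right derivative $\phi'$, set
$$\mathcal L(w)=\mathbb E[\phi(w(Z))],\qquad \mathcal L_\lambda(w)=\mathcal L(w)+\frac\lambda2\|w\|^2.$$
If the dual norm is strictly convex, every $\theta\in E$ has a unique $J(\theta)\in E^*$ with
$$\|J(\theta)\|=\|\theta\|,\qquad J(\theta)(\theta)=\|\theta\|^2.$$
The map $J$ is the *duality map*, and $J(\theta)$ is a subgradient of $\|\cdot\|^2/2$ at $\theta$.

Algorithm 1 is regularized dual averaging (Xiao, 2010). In a Hilbert space, it is averaged stochastic gradient descent with learning rate $1/(\lambda t)$.

> **Algorithm 1: Stochastic Dual Averaging**
>
> **Input:** loss $\phi$, regularization parameter $\lambda$, number of iterations $T$.
>
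> 1. Set $\theta_0=0$.
> 2. For $t=1,\dots,T$, set $w_t=J(\theta_{t-1})$, draw $Z_t=Y_tX_t$, and set
> $$\theta_t=\Big(1-\frac1t\Big)\theta_{t-1}-\frac{\phi'(w_t(Z_t))}{\lambda t}Z_t.$$
> 3. Return $\overline w_T=\frac1T\sum_{t=1}^Tw_t$.

Algorithm 2 selects $\lambda$ by itself. It reads at most $n$ examples, once each, and stores a constant number of vectors.

> **Algorithm 2: Stochastic Dual Averaging with Restarts**
>
> **Input:** sample size $n$.
>
> For $j=1,2,\dots$, as long as $T_j=\lfloor n2^{-j-1}\rfloor\ge1$:
>
> 1. Run Algorithm 1 on $T_j$ fresh examples, with $\phi(v)=\max\{0,1-v\}$ and $\lambda_j=2^{-j}$. Call the output $\overline w^{(j)}$.
> 2. Draw $T_j$ further examples. If all satisfy $\overline w^{(j)}(Z)\ge1/2$, return $\overline w^{(j)}$.
>
> If no stage returns, return $0$.

## 4 Analyses

We first define the geometric notions that govern the rates. For $A\subset B^*$ and $\gamma>0$, we say that $A$ *$\gamma$-shatters* $x_1,\dots,x_d\in B$ if, for every $\sigma\in\{-1,1\}^d$, some $w\in A$ satisfies $\sigma_iw(x_i)>\gamma$ for all $i$. Let $\dim_\gamma(A)$ be the supremum of such $d$, or $0$ if no point is shattered. We use two properties.

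- **(Σ)** For every $\gamma>0$, the ball $B^*$ is a countable union of sets $A$ with $\dim_\gamma(A)<\infty$.
- **(K)** If $w_k\to w$ weak* and $\|w_k\|\to\|w\|$, then $\|w_k-w\|\to0$.

Property (Σ) is a margin version of the condition for nonuniform learnability (Benedek and Itai, 1994). It holds when $E^*$ is separable, since a set of diameter at most $2\gamma$ has $\dim_\gamma=0$. Property (K) is the weak* Kadec–Klee property.

For the stochastic method, we use the following conditions.

**Assumption 1.**

- **(A1)** The dual norm is strictly convex and satisfies (K).
- **(A2)** The loss $\phi:\mathbb R\to[0,\infty)$ is convex and $M$-Lipschitz.
- **(A3)** $\mathcal L$ attains its minimum on $E^*$. Its minimizer $w_*$ of smallest norm satisfies $\mathcal R(w_*)=\mathcal R_*$, and $|w_*(X)|\ge m$ almost surely for some $m>0$.

Assumption (A1) holds in Hilbert spaces and in $L_p$ for $1<p<\infty$. More generally, if $E^*$ is separable, then $E$ has an equivalent norm whose dual norm is locally uniformly rotund (Deville et al., 1993, Chapter II). This means that $\|w_k\|\to\|w\|$ and $\|w_k+w\|\to2\|w\|$ imply $\|w_k-w\|\to0$. Such a dual norm is strictly convex, and it satisfies (K) by weak* lower semicontinuity. Hence (A1) can be arranged whenever $E^*$ is separable.

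Assumption (A3) holds with $m=1$ for the hinge loss and every $\rho\in\mathcal P(E)$. It also holds for the logistic loss if $\rho(1|x)=1/(1+e^{-w(x)})$ for some $w\in E^*$ and the strong low-noise condition $|\rho(1|X)-1/2|\ge\delta$ holds almost surely. In that case, all minimizers agree with $w$ almost surely, and $m=\log\frac{1+2\delta}{1-2\delta}$.

### 4.1 Main Results

Our first theorem gives the optimal rate in every separable Banach space.

**Theorem 1 (Optimal convergence rates).** *Exactly one of the following holds.*

1. *$E^*$ is separable. Then some learner satisfies $\mathbb E[\mathcal R(h_n)]\le Ce^{-cn}$ for every $\rho\in\mathcal P(E)$.*
2. *$E^*$ is not separable and (Σ) holds. Then some learner satisfies $\mathbb E[\mathcal R(h_n)]\le C/n$ for every $\rho\in\mathcal P(E)$. For every learner, some $\rho\in\mathcal P(E)$ has $\mathbb E[\mathcal R(h_n)]\ge1/(20n)$ for infinitely many $n$.*
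3. *(Σ) fails. Then, for every learner and every sequence $r_n\to0$, some $\rho\in\mathcal P(E)$ has $\mathbb E[\mathcal R(h_n)]\ge r_n$ for infinitely many $n$.*

In the first case, one possible learner searches through a dense sequence in $E^*$. The next three theorems show that convex methods suffice. Recall that a norm is *smooth* if every unit vector $x$ has a unique $w\in B^*$ with $w(x)=1$.

**Theorem 2 (Exponential convergence of the maximum-margin classifier).** *If (K) holds, then for every $\rho\in\mathcal P(E)$, with exponentially high probability all maximum-margin solutions have zero classification error.*

*If (K) fails, there is $\rho\in\mathcal P(E)$ such that for every $n\ge1$, with probability at least $1/32$, some maximum-margin solution has error at least $1/(16n)$. If the norm of $E$ is smooth, this solution is the only one.*

Thus the choice among equivalent norms can change the rate of this classifier from exponential to at best $1/n$. Section 5 gives an example.

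**Theorem 3 (Exponential convergence of stochastic dual averaging).** *Suppose (A1)–(A3) hold. There is $\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0]$, Algorithm 1 satisfies*
$$\mathbb E[\mathcal R(\overline w_T)]-\mathcal R_*\le\mathbb P[\mathcal R(\overline w_T)>\mathcal R_*]\le Ce^{-cT}.$$

For Hilbert spaces and differentiable losses, Nitanda and Suzuki (2019) proved a bound of this form with explicit constants. Theorem 3 requires no modulus of convexity or smoothness of the norm. As in their result, $\lambda_0$ depends on $\rho$. Without label noise, this dependence can be removed.

**Theorem 4 (Exponential convergence without tuning).** *Suppose (A1) holds. For every $\rho\in\mathcal P(E)$, the output of Algorithm 2 has zero classification error with exponentially high probability.*

Combining these theorems with the renorming above gives the following equivalences.

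**Corollary 1.** *For a separable Banach space $E$, the following are equivalent.*

- *$E^*$ is separable.*
- *Some learner has $\mathbb E[\mathcal R(h_n)]=o(1/n)$ for all $\rho\in\mathcal P(E)$.*
- *Under some equivalent norm, the maximum-margin classifier converges exponentially for all $\rho\in\mathcal P(E)$.*
- *Under some equivalent norm, Algorithm 2 converges exponentially for all $\rho\in\mathcal P(E)$.*

With label noise, a single learner can come arbitrarily close to the exponential rate, but it cannot reach it.

**Theorem 5 (The cost of adaptation under noise).**

1. *Let $E^*$ be separable and let $0\le\psi(n)=o(n)$. Some learner satisfies $\mathbb E[\mathcal R(h_n)]-\mathcal R_*\le Ce^{-\psi(n)}$ for every $\rho\in\mathcal Q(E)$.*
2. *Let $E$ be infinite-dimensional and let $\delta\in(0,1/2)$. There are logistic models $\rho_0,\rho_1,\dots\in\mathcal Q(E)$ with a common law of $X$, with uniformly bounded parameters, and with $|\rho_j(1|X)-1/2|=\delta$, such that the following holds. If the expected excess error of a learner tends to zero under each $\rho_j$, then under $\rho_0$,*
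$$\lim_{n\to\infty}\frac1n\log\big(\mathbb E[\mathcal R(h_n)]-\mathcal R_*\big)=0.$$

**Remark.** By the second part, no rule for selecting $\lambda$ in Theorem 3 gives exponential convergence for all well-specified models. This remains so if the rule knows $\delta$, the law of $X$, and a bound on $\|w_*\|$. Hanneke and Moran (2026) found the same near-exponential rate in agnostic learning of infinite classes. Theorem 5 shows that the obstruction remains under a margin, strong low noise, and a correct model.

Finally, we remove the separability of $E$. A Banach space is *Asplund* if each of its separable subspaces has a separable dual.

**Theorem 6 (Arbitrary Banach spaces).** *Let $E$ be any Banach space, and restrict $\mathcal P(E)$ to distributions concentrated on separable sets. If $E$ is Asplund, there is a rule that maps each sample to a functional and, for every $\rho\in\mathcal P(E)$, has zero error on an event of exponentially high probability. Otherwise, the lower bound $1/(20n)$ of Theorem 1 holds for every learner.*

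In this theorem we assert measurability of the event, but not of the rule. The lower bound covers such rules as well, because its distributions live on one countable set.

### 4.2 Proof Idea

We outline the proofs here and give them in full in the Appendix. The proof of Theorem 3 has three parts. The first turns near-optimality into closeness in norm. This use of (K) is standard in regularization theory (cf. Combettes et al., 2018).

**Proposition 1.** *Suppose (A1) and (A2) hold.*

1. *$J$ is continuous for the norm topologies.*
2. *$\mathcal L_\lambda$ has a unique minimizer $w_\lambda$. For every $r>0$, there is $\epsilon>0$ such that $\mathcal L_\lambda(w)\le\mathcal L_\lambda(w_\lambda)+\epsilon$ implies $\|w-w_\lambda\|\le r$.*
3. *If $\mathcal L$ has a minimizer, it has a unique one $w_*$ of smallest norm, and $\|w_\lambda-w_*\|\to0$ as $\lambda\to0$.*

The second part is the usual bound of the regret by the movement of the iterates. Put $w_{T+1}=J(\theta_T)$ and $\ell_t(w)=\phi(w(Z_t))+\lambda\|w\|^2/2$.

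**Proposition 2.** *Suppose (A1) and (A2) hold. For every $u\in E^*$,*
$$\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big)\le2MR\sum_{t=1}^T\|w_{t+1}-w_t\|.$$

Although $\|\theta_t-\theta_{t-1}\|=O(1/t)$, this alone does not make $\|w_{t+1}-w_t\|$ small, since $J$ need not be uniformly continuous on bounded sets. The third part addresses this. Define
$$K=\overline{\{\mathbb E[a(Z)Z]:\ a:E\to[-1,1]\text{ measurable}\}}.$$
The next statement is a form of the law of large numbers for random sets (Artstein and Vitale, 1975).

**Proposition 3.** *$K$ is compact. For every $r>0$, with exponentially high probability in $t$,*
$$\sup_{a_1,\dots,a_t\in[-1,1]}\operatorname{dist}\Big(\frac1t\sum_{s=1}^ta_sZ_s,\ K\Big)\le r.$$

The bound is uniform in the coefficients, so it applies to the data-dependent coefficients of Algorithm 1. Hence $\theta_t$ stays near the compact set $(M/\lambda)K$, and we obtain the following concentration.

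**Proposition 4.** *Suppose (A1) and (A2) hold. For all $\lambda,r>0$, we have $\|\overline w_T-w_\lambda\|\le r$ with exponentially high probability in $T$.*

**Auxiliary results for the lower bounds.** Let $d_1,d_2,\dots$ be positive integers. A *branch* is a sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ with $\sigma_k\in\{-1,1\}^{d_k}$. A *$\gamma$-tree of widths $(d_k)$* assigns points $x_{s,1},\dots,x_{s,d_k}\in B$ to each prefix $s=\sigma_{<k}$, in such a way that every branch has some $w\in B^*$ with
$$\sigma_{k,i}\,w(x_{\sigma_{<k},i})\ge\gamma\qquad\text{for all }k,i.$$

**Proposition 5.** *If $E^*$ is not separable, then for some $\gamma>0$ there is a $\gamma$-tree with all widths equal to $1$. If (Σ) fails, then for some $\gamma>0$ there are $\gamma$-trees of all widths.*

**Proposition 6.** *A $\gamma$-tree with all widths equal to $1$ implies the lower bound in case 2 of Theorem 1. The existence of $\gamma$-trees of all widths implies the lower bound in case 3.*

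The first construction is related to the trees of Stegall (1975). Proposition 6 is the random-branch argument of Bousquet et al. (2021), which we include for completeness.

## 5 Examples

In $E=c_0$, the maximum-margin classifier minimizes the $\ell_1$-norm of the weights. Property (K) holds by Scheffé's lemma, so this classifier converges exponentially. The equivalent dual norm $(\|w\|_1^2+\|w\|_2^2)^{1/2}$ satisfies (A1). On the other hand, $c_0$ contains every $\ell_1^d$ isometrically, so $\dim_\gamma(B^*)=\infty$ for $\gamma<1$. The constants in our bounds therefore cannot depend on the margin and the radius alone.

Property (K) also holds for the trace norm, viewed as the dual norm of the compact operators on $\ell_2$ (Arazy, 1981). Thus trace-norm margin maximization converges exponentially as well.

In contrast, give $\mathbb R\oplus\ell_2$ the norm whose dual is
$$\|(a,v)\|^2=\max\{|a|,\|v\|_2\}^2+a^2+\sum_{k\ge1}2^{-k}v_k^2.$$
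This dual norm is strictly convex, so the primal norm is smooth. The sequence $(1,e_k)$ violates (K). By Theorem 2, the maximum-margin classifier has expected error at least $1/(512n)$ for some large-margin distribution, although the norm is equivalent to a Hilbert norm.

The two slower cases of Theorem 1 also occur.

**Proposition 7.**

1. *The James tree space belongs to case 2.*
2. *Every separable space containing an isomorphic copy of $\ell_1$, such as $L_1[0,1]$ or $C[0,1]$, belongs to case 3.*
3. *Some separable space containing no copy of $\ell_1$ belongs to case 3.*

## 6 Conclusion

We have shown that Asplund spaces are exactly the Banach spaces in which large-margin classification admits exponential convergence. In separable Asplund spaces, both margin maximization and a one-pass stochastic method attain this rate after a change of norm. Under label noise, adaptation to the distribution has an arbitrarily small but unavoidable cost in the exponent.

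Two questions remain. Our constants come from compactness, and it would be useful to quantify them for specific norms and distributions. We also do not know whether the rate $1/n$ in the second case of Theorem 1 persists under bounded label noise.

# Appendix

We repeatedly use two facts: bounded sequences in the dual of a separable space have weak* convergent subsequences, and the dual norm is weak* lower semicontinuous.

## A Proof of Theorems 3 and 4

**Proof of Proposition 1.** (1) Let $\theta_k\to\theta$. Any weak* cluster point $w$ of $J(\theta_k)$ satisfies $\|w\|\le\|\theta\|$ and $w(\theta)=\|\theta\|^2$, so $w=J(\theta)$. Since $\|J(\theta_k)\|\to\|J(\theta)\|$, property (K) gives convergence in norm.

(2) By dominated convergence, $\mathcal L$ is continuous along weak* convergent sequences. A minimizing sequence $(u_k)$ for $\mathcal L_\lambda$ is bounded, and each of its weak* cluster points minimizes $\mathcal L_\lambda$. The minimizer $w_\lambda$ is unique because $\|\cdot\|^2$ is strictly convex. Hence $u_k\to w_\lambda$ weak*.

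Both $\mathcal L(u_k)$ and $\mathcal L_\lambda(u_k)$ then converge to their values at $w_\lambda$, so $\|u_k\|\to\|w_\lambda\|$. By (K), every minimizing sequence converges in norm, which is the claim.

(3) The minimizers of $\mathcal L$ form a convex set that is closed under weak* limits of sequences. It therefore has an element $w_*$ of smallest norm, which is unique by strict convexity. Comparing $\mathcal L_\lambda(w_\lambda)$ with $\mathcal L_\lambda(w_*)$ gives
$$\|w_\lambda\|\le\|w_*\|,\qquad\mathcal L(w_\lambda)\le\mathcal L(w_*)+\frac\lambda2\|w_*\|^2.$$
As $\lambda\to0$, every weak* cluster point of $w_\lambda$ minimizes $\mathcal L$ and has norm at most $\|w_*\|$, so it equals $w_*$. Lower semicontinuity gives $\|w_\lambda\|\to\|w_*\|$, and (K) applies. ∎

**Proof of Proposition 2.** Write $\Psi=\|\cdot\|^2/2$ and $\Delta_t=\theta_t-\theta_{t-1}$. The update gives
$$g_t:=-\phi'(w_t(Z_t))Z_t=\lambda\big(t\theta_t-(t-1)\theta_{t-1}\big)=\lambda(\theta_{t-1}+t\Delta_t).$$
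Thus $\lambda t\theta_t=\sum_{s\le t}g_s$. It follows that $\|\theta_t\|\le MR/\lambda$ and $\lambda t\|\Delta_t\|\le2MR$. By convexity of $\phi$,
$$\ell_t(w_t)-\ell_t(u)\le\Big[u(g_t)-\frac\lambda2\|u\|^2\Big]-\Big[w_t(g_t)-\frac\lambda2\|w_t\|^2\Big].$$
The first brackets sum to
$$\lambda T\Big(u(\theta_T)-\frac{\|u\|^2}2\Big)\le\lambda T\Psi(\theta_T)=\lambda\sum_{t=1}^T\Big(\Psi(\theta_{t-1})+t\big(\Psi(\theta_t)-\Psi(\theta_{t-1})\big)\Big).$$
Since $w_t=J(\theta_{t-1})$, the second bracket equals $\lambda(\Psi(\theta_{t-1})+t\,w_t(\Delta_t))$. Moreover, $\Psi(\theta_t)-\Psi(\theta_{t-1})\le w_{t+1}(\Delta_t)$. The regret is therefore at most
$$\lambda\sum_{t=1}^Tt\,(w_{t+1}-w_t)(\Delta_t)\le2MR\sum_{t=1}^T\|w_{t+1}-w_t\|.\qquad∎$$

**Proof of Proposition 3.** Fix $\eta>0$. By separability, the support of $Z$ has a Borel partition $C_0,C_1,\dots,C_N$ with $\mathbb P[Z\in C_0]\le\eta$ and $\operatorname{diam}C_i\le\eta R$ for $i\ge1$. Let $p_i=\mathbb P[Z\in C_i]$, and choose $z_i\in C_i$ for $i\ge1$. The set
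$$K_\eta=\Big\{\sum_{i=1}^N\alpha_ip_iz_i:\ \alpha_i\in[-1,1]\Big\}$$
is compact. Averaging $a$ over each cell shows that every $\mathbb E[a(Z)Z]$ is within $2\eta R$ of $K_\eta$. Since $\eta$ is arbitrary, $K$ is totally bounded and hence compact. Conversely, taking $a=\sum_{i\ge1}\alpha_i1_{C_i}$ shows that every point of $K_\eta$ is within $\eta R$ of $K$.

Let $\hat p_i$ be the frequency of $C_i$ among $Z_1,\dots,Z_t$. By Hoeffding's inequality, $\sum_{i=0}^N|\hat p_i-p_i|\le\eta$ with exponentially high probability. Suppose this holds. Given $a_1,\dots,a_t$, let $\alpha_i$ be the average of the $a_s$ with $Z_s\in C_i$, or $0$ if there are none. Then
$$\Big\|\frac1t\sum_{s=1}^ta_sZ_s-\sum_{i=1}^N\alpha_i\hat p_iz_i\Big\|\le\eta R+\hat p_0R\le3\eta R.$$
Replacing $\hat p_i$ by $p_i$ costs at most $\eta R$. The distance to $K$ is therefore at most $5\eta R$, and we take $\eta=r/(5R)$. ∎

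**Proof of Proposition 4.** Put $D=MR/\lambda$ and $K'=(M/\lambda)K$, and fix $\epsilon\in(0,1)$. Since $J$ is continuous on $E$ and $K'$ is compact, there is $\tau>0$ such that
$$\theta\in E,\quad\theta'\in K',\quad\|\theta-\theta'\|\le\tau\quad\Longrightarrow\quad\|J(\theta)-J(\theta')\|\le\epsilon.$$

By Proposition 3 and a union bound, with exponentially high probability in $T$, we have $\operatorname{dist}(\theta_t,K')\le\tau/2$ for all $t>\epsilon T$. For large $T$, these $t$ also satisfy $\|\Delta_t\|\le2D/t\le\tau/2$. Then $\theta_t$ and $\theta_{t-1}$ are within $\tau$ of the same point of $K'$, so $\|w_{t+1}-w_t\|\le2\epsilon$. For $t\le\epsilon T$, we use the bound $2D$. Proposition 2 now gives
$$\frac1T\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(w_\lambda)\big)\le4MR(D+1)\epsilon.$$

The variables $\mathcal L_\lambda(w_t)-\mathcal L_\lambda(w_\lambda)-\ell_t(w_t)+\ell_t(w_\lambda)$ are martingale differences bounded by $2MR(D+\|w_\lambda\|)$. By Azuma's inequality, their average is at most $\epsilon$ with exponentially high probability. On both events, Jensen's inequality gives
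$$\mathcal L_\lambda(\overline w_T)-\mathcal L_\lambda(w_\lambda)\le\big(1+4MR(D+1)\big)\epsilon.$$
For small enough $\epsilon$, the claim follows from Proposition 1(2). ∎

**Proof of Theorem 3.** By Proposition 1(3), there is $\lambda_0$ such that $\|w_\lambda-w_*\|\le m/(3R)$ for $\lambda\le\lambda_0$. By Proposition 4, $\|\overline w_T-w_\lambda\|\le m/(3R)$ with exponentially high probability. On this event, $|\overline w_T(X)-w_*(X)|\le2m/3<|w_*(X)|$ for almost every $X$. Thus $\overline w_T$ and $w_*$ have the same sign almost surely. ∎

**Proof of Theorem 4.** For the hinge loss, $w_*(Z)\ge1$ almost surely. Choose $j_*$ with $\|w_{\lambda_{j_*}}-w_*\|\le1/(4R)$. For the analysis, run all stages $j\le j_*$ on their own blocks of data, whether or not the algorithm has stopped.

Each of these $T_j$ grows linearly in $n$. Hence the following events hold for all $j\le j_*$ with exponentially high probability.

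- $\|\overline w^{(j)}-w_{\lambda_j}\|\le1/(8R)$.
- If $\mathbb P[w_{\lambda_j}(Z)<1/4]>0$, then some validation example of stage $j$ has $w_{\lambda_j}(Z)<1/4$.

On these events, $\overline w^{(j_*)}(Z)\ge5/8$ almost surely, so the algorithm returns at some stage $j\le j_*$. A validation example with $w_{\lambda_j}(Z)<1/4$ would have $\overline w^{(j)}(Z)<3/8$ and would prevent this return. Therefore $w_{\lambda_j}(Z)\ge1/4$ almost surely, and the output satisfies $\overline w^{(j)}(Z)\ge1/8$ almost surely. ∎

## B Proof of Theorem 2

We first show that distant functionals disagree somewhere with a margin.

**Proposition A.** *For unit functionals $v,w\in E^*$,*
$$\sup_{x\in B}\min\{v(x),-w(x)\}\ge\frac{\|v-w\|}4.$$

**Proof.** Let $s$ be the supremum. The convex set $\{(v(x),-w(x)):x\in B\}$ misses the quadrant $(s,\infty)^2$. Separating the two gives $t\in[0,1]$ with $\|tv-(1-t)w\|\le s$. Hence $s\ge|2t-1|$. Since
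$$tv-(1-t)w=\tfrac12(v-w)+(t-\tfrac12)(v+w),$$
we also have $s\ge\|v-w\|/2-|2t-1|$. Add the two inequalities. ∎

**Proof of Theorem 2.** *Suppose (K) holds.* Let $S$ be the support of $Z$, and let $z_1,z_2,\dots$ be dense in $S$. Let $b>0$ be the smallest norm of a functional that is at least $1$ on $S$. We claim that, for some $k$,
$$\|w\|\le b\ \text{ and }\ w(z_i)\ge1-\frac1k\text{ for all }i\le k\quad\Longrightarrow\quad w>0\text{ on }S.$$

Otherwise, choose a counterexample $w_k$ for each $k$, and pass to a subsequence with weak* limit $w$. Then $w\ge1$ on $S$, so $b\le\|w\|\le\liminf\|w_k\|$. Since $\|w_k\|\le b$, the norms converge to $\|w\|$. By (K), $w_k\to w$ uniformly on $S$, which is a contradiction.

Let $p=\min_{i\le k}\mathbb P[\|Z-z_i\|\le1/(kb)]>0$. With probability at least $1-k(1-p)^n$, the sample meets all $k$ of these balls. Every maximum-margin solution has norm at most $b$, so on this event it satisfies the premise of the claim. Its error is then zero.

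*Suppose (K) fails.* After normalizing and passing to a subsequence, we have unit functionals $w_k\to w_0$ weak*, with $\|w_0\|=1$ and $\|w_k-w_0\|>2c>0$.

We use the Bishop–Phelps–Bollobás theorem (Bollobás, 1970). It states that if $\|u\|=\|w\|=1$ and $w(u)>1-\epsilon^2/4$ with $0<\epsilon<1/2$, then there are unit vectors $x\in E$ and $v\in E^*$ with $v(x)=1$, $\|x-u\|\le\epsilon$, and $\|v-w\|\le\epsilon$.

Choose unit vectors $u_k$ with $w_0(u_k)>1-1/(4k^2)$, and indices $n_k\ge k$ with $w_{n_k}(u_k)>1-1/(4k^2)$. Apply the theorem with $\epsilon=1/k$ and discard finitely many terms. We obtain unit pairs $(x_k,v_k)$ with
$$v_k(x_k)=1,\qquad\tfrac12\le w_0(x_k)\to1,\qquad v_k\to w_0\text{ weak*},\qquad\|v_k-w_0\|>c.$$

Set $t_k=(1+1/k)/w_0(x_k)$ and $z_k=t_kx_k$. Then $t_k\to1$ and $w_0(z_k)>1$. By Proposition A, there is $z_k'$ with $\|z_k'\|\le8/c$, $w_0(z_k')>2$, and $v_k(z_k')<0$. For fixed $j$, both $v_k(z_j)$ and $v_k(z_j')$ converge to limits greater than $1$. Passing to a subsequence and reindexing, we may assume that
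$$v_k(z_j)\ge t_k,\qquad v_k(z_j')\ge t_k\qquad\text{for all }j<k.$$

Let $Z$ equal each of $z_k$ and $z_k'$ with probability $2^{-k-1}$, for $k\ge1$. Let $Y$ be an independent fair sign and $X=YZ$. The functional $w_0$ shows that this distribution is in $\mathcal P(E)$.

Given $n$, choose $k$ with $4n\le2^k<8n$. The event that one draw is $z_k$ and all others have index less than $k$ has probability
$$n2^{-k-1}(1-2^{1-k})^{n-1}\ge\frac1{32}.$$
On this event $v_k/t_k$ is feasible, and every feasible $w$ has $\|w\|\ge1/\|z_k\|=1/t_k$. Hence $v_k/t_k$ is a maximum-margin solution. It errs on $z_k'$, which has probability greater than $1/(16n)$.

Finally, every solution $w$ has $\|t_kw\|=1$ and $t_kw(x_k)=1$. If the norm is smooth, this forces $w=v_k/t_k$. ∎

## C Proof of Theorem 1

**Proof of Proposition 5.** Suppose (Σ) fails at $\gamma$. Call a subset of $B^*$ *small* if it is a countable union of sets with finite $\dim_\gamma$. Let $O$ be the union of all small, relatively weak* open subsets of $B^*$. By the Lindelöf property, $O$ is small. Hence $H=B^*\setminus O$ is nonempty.

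If a relatively open set $U$ meets $H$, then $\dim_\gamma(U\cap H)=\infty$. Otherwise $U\subset(U\cap H)\cup O$ would be small and thus contained in $O$.

Start with $U_\emptyset=B^*$. Given a prefix $s$ of length $k-1$ and an open set $U_s$ meeting $H$, choose $d_k$ points $x_{s,i}$ that are $\gamma$-shattered by $U_s\cap H$. For each $\sigma_k$, the set
$$U_{(s,\sigma_k)}=U_s\cap\{w:\ \sigma_{k,i}w(x_{s,i})>\gamma\text{ for all }i\}$$
is open and meets $H$, so the construction continues. Along any branch, the weak* closures of these sets are nested, nonempty, and compact. A point in their intersection is the required functional.

Now suppose $E^*$ is not separable. By Proposition A, a set with $\dim_\gamma=0$ meets the dual unit sphere in a set of diameter at most $4\gamma$. If $B^*$ were a countable union of such sets for every $\gamma$, the sphere would be separable. So this fails for some $\gamma$. Repeat the argument above, calling a set small if it is a countable union of sets with $\dim_\gamma=0$. Every open $U$ meeting $H$ now has $\dim_\gamma(U\cap H)\ge1$, which suffices for widths $1$. ∎

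**Proof of Proposition 6.** Let $(p_k)$ be positive weights with sum $1$. For a branch $\sigma$, define $\rho_\sigma\in\mathcal P(E)$ as follows. Draw an index $(k,i)$ with probability $p_k/d_k$, and output $(x_{\sigma_{<k},i},\sigma_{k,i})$.

Let $e_{n,k}(\sigma)\in[0,1]$ be the probability that the learner errs, given that the test index is at level $k$. Under $\rho_\sigma$ we have $\mathbb E[\mathcal R(h_n)]\ge p_ke_{n,k}(\sigma)$.

Choose the signs of $\sigma$ independently and uniformly. Suppose the test index is $(k,i)$, and no training index equals $(k,i)$ or has level greater than $k$. Then the training data and the test input are independent of $\sigma_{k,i}$, so the learner errs with probability $1/2$. Consequently,
$$n_k\Big(\frac{p_k}{d_k}+\sum_{j>k}p_j\Big)\le\frac12\tag{1}$$
implies $\mathbb E_\sigma[e_{n_k,k}(\sigma)]\ge1/4$. If (1) holds for all $k\ge2$, the reverse Fatou lemma gives a branch with $\limsup_ke_{n_k,k}(\sigma)\ge1/4$. For this branch, $\mathbb E[\mathcal R(h_{n_k})]\ge p_k/5$ for infinitely many $k$.

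For widths $1$, take $p_k=2^{-k}$ and $n_k=2^{k-2}$. Then (1) holds and $p_k/5=1/(20n_k)$.

For arbitrary widths, let $r_n\to0$, and start with $n_1=d_1=1$ and $p_2=1/4$. Given $p_k$, choose $n_k>n_{k-1}$ with $r_{n_k}\le p_k/5$, and set
$$d_k=4n_k,\qquad p_{k+1}=\min\Big\{\frac{p_k}2,\frac1{8n_k}\Big\}.$$
Give the remaining mass to $p_1$. Each of the two terms in (1) contributes at most $1/4$, which proves the second bound. ∎

**Proof of Theorem 1.** The three cases are exhaustive, and they are exclusive because separability of $E^*$ implies (Σ). Case 1 follows from Theorem 4 after renorming. The lower bounds follow from Propositions 5 and 6.

It remains to prove the rate $C/n$ under (Σ). Replacing $x$ by $x/\max\{1,\|x\|\}$ preserves a positive margin, so we may assume that $X\in B$. Enumerate pairs $(A_j,\gamma_j)$ with $d_j=\dim_{\gamma_j}(A_j)<\infty$, such that for each $\gamma\in\{1,1/2,1/4,\dots\}$ the sets with $\gamma_j=\gamma$ cover $B^*$. For a given $\rho$, there are $j_*$ and $w\in A_{j_*}$ with $w(Z)>\gamma_{j_*}$ almost surely.

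We use the one-inclusion theorem (Haussler et al., 1994), as applied to partial classes by Alon et al. (2021). It states that if $V\subset\{-1,1\}^{q+1}$ has VC dimension at most $d$, then some rule depending only on $V$ guesses $\sigma_i$ from $i$ and the other coordinates, and errs on at most $d$ indices for each $\sigma\in V$.

Let $q=\lfloor n/2\rfloor$. Define a predictor $g_j$ by inserting the test input at a uniformly random position among the first $q$ inputs. Apply the rule to the set $V$ of sign vectors that $A_j$ realizes on these points with margin greater than $\gamma_j$. This is measurable because each condition $\sigma\in V$ is open in the inputs. By exchangeability,
$$\mathbb E[\mathcal R(g_{j_*})]\le\frac{d_{j_*}}{q+1}.$$

On the next $q$ examples, run the weighted majority algorithm (Littlestone and Warmuth, 1994) over $g_1,\dots,g_n$. The initial weights are $2^{-j}$, and a weight is halved whenever its predictor errs. Let $N$ and $N_*$ count the mistakes of the vote and of $g_{j_*}$, where $n\ge\max\{2,j_*\}$.

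Each mistake of the vote multiplies the total weight by at most $3/4$. Hence $2^{-j_*-N_*}\le(3/4)^N$, which gives $N\le3(j_*+N_*)$. Output the vote used in a uniformly random round. Its expected error is
$$\frac{\mathbb E[N]}q\le\frac{3(j_*+d_{j_*})}q.\qquad∎$$

## D Proof of Theorem 5

(1) Let $u_1,u_2,\dots$ be dense in $E^*$. By the margin condition, some $u_i$ is a Bayes classifier. Let $i_*$ be the first such index. Put
$$\epsilon_n=\sqrt{\frac{\psi(n)+\log(2n)}{2n}},$$
which tends to zero. Among $u_1,\dots,u_n$, output the first whose empirical error is within $2\epsilon_n$ of the smallest one.

By Hoeffding's inequality, with probability at least $1-e^{-\psi(n)}$, all $n$ empirical errors are within $\epsilon_n$ of their means. On this event, for $n\ge i_*$, the index $i_*$ qualifies, and every qualifying index has excess error at most $4\epsilon_n$. The finitely many indices below $i_*$ have positive excess error. Hence the output is $u_{i_*}$ once $n$ is large.

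(2) We use a change of measure as in Bahadur (1960). By Mazur's theorem, every infinite-dimensional Banach space contains a normalized basic sequence $e_0,e_1,\dots$. Extending its coordinate functionals gives $f_j\in E^*$ with $\sup_j\|f_j\|<\infty$ and $f_j(e_i)=1_{\{i=j\}}$.

Let $X=e_0+e_i$ with probability $2^{-i}$, for $i\ge1$, and put $m=\log\frac{1+2\delta}{1-2\delta}$. Let $\rho_0$ be the logistic model with parameter $mf_0$. For $j\ge1$, let $\rho_j$ have parameter $m(f_0-2f_j)$. These models have the stated properties. The model $\rho_j$ differs from $\rho_0$ only at $e_0+e_j$, and
$$\mathrm{KL}(\rho_j\,\|\,\rho_0)=2\delta m2^{-j}.$$

Fix $j\ge1$, and let $F$ be the event $h_n(e_0+e_j)=-1$. Write $\mathbb P_j$ for probabilities under $\rho_j$. Consistency under $\rho_j$ gives $\mathbb P_j[F]\ge1/2$ for large $n$. By the data processing inequality,
$$2\delta m2^{-j}n\ge\frac12\log\frac1{\mathbb P_0[F]}-\log2.$$
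Therefore, under $\rho_0$ and for large $n$,
$$\mathbb E[\mathcal R(h_n)]-\mathcal R_*\ge2\delta2^{-j}\,\mathbb P_0[F]\ge\delta2^{-j-1}\exp(-4\delta m2^{-j}n).$$
Since $j$ is arbitrary and the excess error is at most $1$, the claim follows. ∎

## E Proof of Theorem 6

If $E$ is not Asplund, apply Propositions 5 and 6 to a separable closed subspace with nonseparable dual. The separating functionals extend to $E$ by the Hahn–Banach theorem.

Now let $E$ be Asplund. Then every nonempty weak* compact subset of $E^*$ has nonempty relatively weak* open subsets of arbitrarily small diameter (Deville et al., 1993, Chapter I).

For $\gamma>0$, we use the derivation of Szlenk (1968). Put $H^\gamma_0=B^*$. Obtain $H^\gamma_{\alpha+1}$ from $H^\gamma_\alpha$ by removing all relatively weak* open subsets of diameter at most $\gamma/2$, and take intersections at limit ordinals. These sets are weak* compact and decrease strictly until they are empty. By compactness, each nonempty weak* closed $V\subset B^*$ has a largest $\alpha$ with $V\cap H_\alpha^\gamma\ne\emptyset$. Call it the *rank* of $V$.

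As before, we may assume that $X\in B$. For $F\subset B$, let
$$V_\gamma(F)=\{w\in B^*:\ w\ge\gamma\text{ on }F\}.$$
Let $S_n=\{Z_1,\dots,Z_n\}$. The rule chooses the largest $\gamma\in\{1,1/2,1/4,\dots\}$ with $V_\gamma(S_n)\ne\emptyset$. It then outputs any point of $V_\gamma(S_n)\cap H^\gamma_\alpha$, where $\alpha$ is the rank of $V_\gamma(S_n)$.

Let $S$ be the support of $Z$. We first observe that a weak* compact set $H\subset B^*$ that misses $V_\gamma(S)$ also misses $V_\gamma(S_n)$ with exponentially high probability. Indeed, $H$ is covered by finitely many sets $\{w:w(z)<\gamma-\tau\}$ with $z\in S$ and $\tau>0$. A sample point within $\tau$ of $z$ excludes the corresponding set.

Let $\gamma$ now be the largest element of $\{1,1/2,1/4,\dots\}$ with $V_\gamma(S)\ne\emptyset$, and let $\alpha$ be the rank of $V_\gamma(S)$. Each $v\in V_\gamma(S)\cap H^\gamma_\alpha$ has a relatively open neighborhood in $H_\alpha^\gamma$ of diameter at most $\gamma/2$. Let $O$ be the union of these neighborhoods.

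Apply the observation to $B^*$ at margin $2\gamma$, and to $H_\alpha^\gamma\setminus O$ at margin $\gamma$. With exponentially high probability, the rule chooses $\gamma$ and $V_\gamma(S_n)\cap H^\gamma_\alpha\subset O$. The rank of $V_\gamma(S_n)$ is at least $\alpha$, so the output lies in $O$. It is thus within $\gamma/2$ of a point of $V_\gamma(S)$, and it is positive on $S$. ∎

## F Proof of Proposition 7

(1) A *segment* of the infinite binary tree is a finite downward path. The James tree space is the completion of the finitely supported functions on the tree under
$$\|x\|^2=\sup\sum_l\Big(\sum_{t\in I_l}x(t)\Big)^2,$$
where the supremum is over finite families of disjoint segments $I_l$. For a node or an infinite path $t$, let $f_t(x)$ be the sum of $x$ along the corresponding path from the root. The dual space is nonseparable, and it is the norm-closed linear span of the $f_t$ (James, 1974; Lindenstrauss and Stegall, 1975). It remains to verify (Σ).

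Fix $\gamma>0$. For $q\ge1$ and $a\in\mathbb Q^q$, let $A_a$ consist of those $w\in B^*$ within $\gamma/2$ of $\sum_{l\le q}a_lf_{t_l}$ for some $t_1,\dots,t_q$. These countably many sets cover $B^*$. Suppose $A_a$ $\gamma$-shatters $x_1,\dots,x_d\in B$. The inequalities are strict, so we may assume that the $x_i$ are finitely supported. Put $\eta=\gamma/(2+2\|a\|_1)$.

For each $i$, visit the nodes in the support of $x_i$ and their ancestors, from the deepest upward. Mark a node if it is the top of a segment that contains no previously marked node and on which the sum of $x_i$ exceeds $\eta$ in absolute value.

If two segments meet, one contains the top of the other. The witnessing segments are therefore disjoint, so at most $\eta^{-2}$ nodes are marked. On every segment without marked nodes, the sum of $x_i$ is at most $\eta$ in absolute value.

Let $N$ consist of the root and the nodes marked for any $i$. For each $t$, let $t'$ be the last node of $N$ on its path. Then $|f_t(x_i)-f_{t'}(x_i)|\le\eta$ for all $i$. Hence every $w\in A_a$ has $t_1',\dots,t_q'\in N$ with
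$$\Big|w(x_i)-\sum_{l\le q}a_lf_{t_l'}(x_i)\Big|\le\gamma\qquad\text{for all }i.$$
These nodes determine any sign vector that $w$ realizes with margin greater than $\gamma$. Thus $2^d\le(1+d\eta^{-2})^q$, which bounds $d$.

(2) There are $x_1,x_2,\dots\in B$ and $\gamma>0$ with $\|\sum_ia_ix_i\|\ge\gamma\sum_i|a_i|$. By the Hahn–Banach theorem, every sign sequence $(\sigma_i)$ has some $w\in B^*$ with $w(x_i)=\gamma\sigma_i$. Assigning disjoint blocks of these points to the levels gives $\gamma$-trees of all widths. By Proposition 6, the space cannot belong to case 1 or 2.

(3) We use the following form of the factorization theorem of Davis et al. (1974); see Glasner and Megrelishvili (2012). If every sequence in a bounded subset $U$ of a Banach space has a weakly Cauchy subsequence, then $U\subset G(B)$ for a bounded operator $G$ defined on some Banach space that contains no copy of $\ell_1$, with unit ball $B$.

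Let $\Omega$ be the set of infinite sequences $\sigma$ of sign vectors of arbitrary positive lengths. For a prefix $s$ of length $k-1$ and $d\ge1$, let
$$N_{s,d}=\{\sigma\in\Omega:\ \sigma_{<k}=s,\ \sigma_k\text{ has length }d\}.$$
For $i\le d$, define $u_{s,d,i}\in\ell_\infty(\Omega)$ to equal $\sigma_{k,i}$ on $N_{s,d}$ and zero elsewhere. Let $U$ be the countable set of these functions.

Any two supports are disjoint or nested. Each support carries finitely many of the functions and is contained in finitely many other supports. By Ramsey's theorem, every sequence in $U$ has a subsequence $(u_j)$ that is constant, has disjoint supports, or has strictly decreasing supports. In the last case, $u_j$ takes one constant value on all later supports. Passing to a further subsequence, we may assume that this value is the same for all $j$.

In each of the three cases,
$$\sup_{\sigma\in\Omega}\sum_j|u_{j+1}(\sigma)-u_j(\sigma)|\le3.$$
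It follows that $\sum_j|f(u_{j+1}-u_j)|\le3\|f\|$ for every bounded functional $f$. Thus $(u_j)$ is weakly Cauchy.

The factorization theorem gives $x_{s,d,i}\in B$ with $Gx_{s,d,i}=u_{s,d,i}$. Their closed span $E$ is separable and contains no copy of $\ell_1$. For any widths $(d_k)$, the points $x_{s,d_k,i}$ form a $\gamma$-tree with $\gamma=1/\|G\|$, where the branch $\sigma$ is realized by $x\mapsto(Gx)(\sigma)/\|G\|$. By Proposition 6, $E$ belongs to case 3. ∎
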